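# Discrete Optimal Control: A Short Proof of the Second-Order Necessary Conditions

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the necessary optimality conditions of Hilscher and Zeidan for a nonlinear discrete control problem with fixed initial state and a terminal equality constraint. The smoothness, invertibility, and normality assumptions are theirs. The second variation is obtained from one change of variables, and the Jacobi and Riccati conditions from one explicit test pair and summation by parts. No maximum principle is invoked. One clause of the original statement, the Legendre condition at the last step, is false as printed; we prove its corrected form.

*Key Words:* second variation; accessory problem; discrete quadratic functional; conjugate interval; conjoined basis; Riccati equation; normality.

## 1. INTRODUCTION

Fix positive integers $n,m,N$ with $N\ge2$. All intervals consist of integers. We put $J:=[0,N]$, $J^*:=[0,N+1]$, and $\Delta x_k:=x_{k+1}-x_k$, and we write gradients as rows. The problem under study is

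$$
\begin{gathered}
\text{minimize}\quad \mathcal J(x,u):=K(x_{N+1})+\sum_{k=0}^N g(k,x_{k+1},u_k),\\
\Delta x_k=f(k,x_{k+1},u_k)\quad(k\in J),\qquad x_0=a,\qquad \varphi(x_{N+1})=0,
\end{gathered}\tag{P}
$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $\varphi$ has values in $\mathbb R^r$, $r\le n$. Pairs $(x,u)$ obeying the constraints are *feasible*. A feasible pair that minimizes $\mathcal J$ among nearby feasible pairs is a *weak local minimum*. There are two levels of regularity.

**(A1)** The functions $K,\varphi,f(k,\cdot,\cdot),g(k,\cdot,\cdot)$ are $C^1$, and $I-f_x(k,\cdot,\cdot)$ is invertible, for $k\in J$.

**(A2)** The same holds with $C^2$ in place of $C^1$.

Hilscher and Zeidan [8, Theorem 3] proved that, under (A2) and a controllability assumption, the second variation at a weak local minimum is nonnegative. Under the invertibility and normality assumptions (A3) and (A4), recalled in Section 4, they deduced their main result [8, Theorem 9]. It gives necessary conditions in terms of partial functionals, conjugate intervals, a conjoined basis, a Riccati equation, and a tridiagonal matrix. Their proof translates Boltyanskii's maximum principle [5] to (P), builds feasible families from a simplex of controls, and differentiates twice along them. It then applies the maximum principle a second time, to the accessory problem, and treats the normal and abnormal cases separately.

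These results were surveyed and refined in [9]. Nonnegativity of discrete quadratic functionals was later characterized without normality in [4, 7], within the theory of symplectic systems and their focal points. Other second-order conditions for discrete control problems appear in [1, 11].

Our aim is to prove both theorems of [8] using only the inverse function theorem, Taylor's formula, and linear algebra. The main simplification is the proof of Theorem 2. An explicit test pair replaces the second use of the maximum principle and removes one hypothesis. We also observe that normality is a condition on a single step, and that (A3) and (A4) together force $m=n$ (Lemma 2). We have not seen these two points made for this problem. Our statement departs from [8, Theorem 9] only in the terminal Legendre condition, whose printed form is refuted in Remark 4.

The ingredients have well-known antecedents. Viewing (P) as a mathematical program is standard [6, 11], and Lemma 1 is a textbook result [10], proved here in full. The test pair is a discrete form of rounding the corner of a broken extremal (see [2]), and related test pairs occur in [4, 7]. The truncation in Theorem 3 and the constructions in Theorems 4–6 follow [8], which builds on Bohner [3].

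Section 2 fixes the notation. Sections 3 and 4 treat the second variation, Section 5 treats quadratic functionals, and Section 6 assembles the main theorem.

## 2. PRELIMINARIES

Let $(\hat x,\hat u)$ be feasible, and set

$$
\mathcal A_k:=f_x(k,\hat x_{k+1},\hat u_k),\qquad \mathcal B_k:=f_u(k,\hat x_{k+1},\hat u_k),\qquad M:=\nabla\varphi(\hat x_{N+1}).
$$

The linearized equation of motion is

$$
\Delta\eta_k=\mathcal A_k\eta_{k+1}+\mathcal B_kv_k,\qquad k\in J.\tag{1}
$$

Its solutions $(\eta,v)$ with $\eta_0=0$ and $M\eta_{N+1}=0$ form the space $\mathcal D$ of *feasible directions*.

**Definition 1** ($M$-controllability). We call $(\mathcal A,\mathcal B)$ *$M$-controllable* if $\operatorname{rank}M=r$ and (1) has a solution with arbitrarily prescribed $\eta_0$ and $M\eta_{N+1}$.

The Hamiltonian is $\mathcal H(k,x,u,p):=g(k,x,u)+p^Tf(k,x,u)$, and its derivatives are evaluated at $(k,\hat x_{k+1},\hat u_k,p_k)$. By *multipliers* we mean $\gamma\in\mathbb R^r$ and $p:J^*\to\mathbb R^n$ such that

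$$
-\Delta p_k=\mathcal H_x^T,\quad \mathcal H_u=0\quad(k\in J),\qquad p_{N+1}=M^T\gamma+\nabla K(\hat x_{N+1})^T.\tag{2}
$$

## 3. FEASIBLE FAMILIES AND MULTIPLIERS

**Lemma 1.** *Let $F$ and $E$ be $C^1$ maps on a Euclidean space, with $F$ real valued, $E(0)=0$, and $D:=E'(0)$ onto. Suppose that $0$ is a local minimum of $F$ subject to $E=0$. Then there is exactly one $\lambda$ for which $L:=F+\lambda^TE$ satisfies $\nabla L(0)=0$. If $F$ and $E$ are $C^2$, then $\nabla^2L(0)\ge0$ on $\operatorname{Ker}D$.*

*Proof.* Choose a matrix $S$ with $DS=I$, and put $\Phi(y):=y+S(E(y)-Dy)$. Then

$$
\Phi(0)=0,\qquad \Phi'(0)=I,\qquad E=D\Phi .
$$

Let $z\in\operatorname{Ker}D$. By the inverse function theorem, $y(\epsilon):=\Phi^{-1}(\epsilon z)=\epsilon z+o(\epsilon)$ is defined for small $|\epsilon|$. Since $E(y(\epsilon))=\epsilon Dz=0$, we have $F(y(\epsilon))\ge F(0)$ for small $|\epsilon|$, and hence $\nabla F(0)z=0$. Thus $\nabla F(0)$ vanishes on $\operatorname{Ker}D$, so it equals $-\lambda^TD$ for some $\lambda$. This $\lambda$ is unique because $D$ is onto. Finally, $F=L$ along the curve, so in the $C^2$ case Taylor's formula gives

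$$
0\le L(y(\epsilon))-L(0)=\tfrac12\epsilon^2\,z^T\nabla^2L(0)z+o(\epsilon^2).\qquad\blacksquare
$$

## 4. THE SECOND VARIATION AND THE ACCESSORY PROBLEM

Given multipliers and (A2), put $P_k:=\mathcal H_{xx}$, $Q_k:=\mathcal H_{xu}$, $R_k:=\mathcal H_{uu}$, and $\Gamma:=\nabla^2(K+\gamma^T\varphi)(\hat x_{N+1})$. The *second variation* is

$$
\mathcal J_2(\eta,v):=\tfrac12\eta_{N+1}^T\Gamma\eta_{N+1}+\tfrac12\sum_{k=0}^N\big(\eta_{k+1}^TP_k\eta_{k+1}+2\eta_{k+1}^TQ_kv_k+v_k^TR_kv_k\big).
$$

**Theorem 1** (second variation). *Let $(\hat x,\hat u)$ be a weak local minimum for (P), with $(\mathcal A,\mathcal B)$ $M$-controllable. Under (A1), multipliers exist and are unique. Under (A2), also $\mathcal J_2\ge0$ on $\mathcal D$.*

*Proof.* Keep $x_0=a$ fixed and use the remaining entries of $(x-\hat x,u-\hat u)$ as coordinates. Let $F:=\mathcal J$, and let $E$ have the components $f(k,x_{k+1},u_k)-\Delta x_k$, $k\in J$, and $\varphi(x_{N+1})$. With $\eta_0=0$,

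$$
D(\eta,v)=\big((\mathcal A_k\eta_{k+1}+\mathcal B_kv_k-\Delta\eta_k)_{k\in J},\ M\eta_{N+1}\big),
$$

so $\operatorname{Ker}D=\mathcal D$. The map $D$ is onto. Indeed, since $I-\mathcal A_k$ is invertible, the components indexed by $J$ can be prescribed with $v=0$. Adding a solution of (1) with $\eta_0=0$ then adjusts the last component, by $M$-controllability.

Write $\lambda=(p_0,\dots,p_N,\gamma)$, and define $p_{N+1}$ by the last equation in (2). Then

$$
L=K(x_{N+1})+\gamma^T\varphi(x_{N+1})+\sum_{k=0}^N\big\{\mathcal H(k,x_{k+1},u_k,p_k)-p_k^T\Delta x_k\big\}.
$$

At $(\hat x,\hat u)$ we have $L_{x_{k+1}}=\mathcal H_x+\Delta p_k^T$ and $L_{u_k}=\mathcal H_u$ for $k\in J$. Hence $\nabla L(0)=0$ is exactly (2). Under (A2), the quadratic form of $\nabla^2L(0)$ is $2\mathcal J_2$. Lemma 1 gives both assertions. $\blacksquare$

When $R_k$ is invertible and $\operatorname{rank}M=r$, define

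$$
\begin{gathered}
A_k:=\mathcal A_k-\mathcal B_kR_k^{-1}Q_k^T,\qquad B_k:=\mathcal B_kR_k^{-1}\mathcal B_k^T,\qquad C_k:=P_k-Q_kR_k^{-1}Q_k^T,\\
\mathcal M:=M^T(MM^T)^{-1}M,\qquad \hat\Gamma:=(I-\mathcal M)\Gamma(I-\mathcal M).
\end{gathered}
$$

A pair $(\eta,q)$ is *admissible* on $[s,N+1]$ if

$$
(I-A_k)\eta_{k+1}=\eta_k+B_kq_k\tag{3}
$$

for $k\in[s,N]$. For such pairs put

$$
\mathcal I_s(\eta,q):=\tfrac12\eta_{N+1}^T\hat\Gamma\eta_{N+1}+\tfrac12\sum_{k=s}^N\big(\eta_{k+1}^TC_k\eta_{k+1}+q_k^TB_kq_k\big),\qquad \mathcal I:=\mathcal I_0 .
$$

Let $\mathcal D_s$ be the space of these pairs with $\eta_s=0$ and $\mathcal M\eta_{N+1}=0$. The *accessory problem* is to minimize $\mathcal I$ on $\mathcal D_0$. We write $\mathcal I\ge0$ if $\mathcal I$ is nonnegative on $\mathcal D_0$. We write $\mathcal I_s>0$ if $\mathcal I_s$ is positive at every pair in $\mathcal D_s$ with $\eta\not\equiv0$.

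For $(\eta,q)\in\mathcal D_0$, set $v_k:=R_k^{-1}(\mathcal B_k^Tq_k-Q_k^T\eta_{k+1})$. Then (3) becomes (1), so $(\eta,v)\in\mathcal D$. Completing the square in $v_k$ gives $\mathcal J_2(\eta,v)=\mathcal I(\eta,q)$. Therefore

$$
\mathcal J_2\ge0\ \text{ on }\mathcal D\quad\Longrightarrow\quad\mathcal I\ge0.\tag{4}
$$

**Definition 2** (strong normality). Consider the system $\Delta q_k=-A_k^Tq_k$, $B_kq_k=0$. We call $(A,B)$ *strongly normal on $[0,s+1]$*, where $s\in[0,N-1]$, if this system for $k\in[0,s]$ forces $q\equiv0$. We call it *strongly normal on $[s,N+1]$*, where $s\in J$, if the system for $k\in[s,N]$, together with $q_{N+1}\in\operatorname{Im}\mathcal M$, forces $q\equiv0$.

The remaining assumptions of [8] concern the coefficients formed with multipliers $(\gamma,p)$.

**(A3)** $R_k$, $\mathcal B_k^T\mathcal B_k$, and $I-A_k$ are invertible for $k\in J$.

**(A4)** $\operatorname{rank}M=r$, and $(A,B)$ is strongly normal on all the intervals of Definition 2.

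**Lemma 2.** *Strong normality on $[0,1]$ implies that $B_0$ is invertible. Under (A3) and (A4), $m=n$, all $B_k$ are invertible, and $(\mathcal A,\mathcal B)$ is $M$-controllable.*

*Proof.* If $B_0q_0=0$, then $q_0$ and $q_1:=(I-A_0^T)q_0$ solve the system on $[0,1]$, so $q_0=0$. Now assume (A3) and (A4). Since $B_0=\mathcal B_0R_0^{-1}\mathcal B_0^T$ has rank $n$, we get $n\le m$. Each $n\times m$ matrix $\mathcal B_k$ has rank $m$ by (A3), so it is square and invertible. Hence $B_k$ is invertible, and every sequence $\eta$ solves (1) for some $v$. $\blacksquare$

## 5. NONNEGATIVE QUADRATIC FUNCTIONALS

In this section the coefficients need not come from (P). We assume only that $B_k$, $C_k$, $\hat\Gamma$ are symmetric, that $\tilde A_k:=(I-A_k)^{-1}$ exists, and that $\mathcal M$ is an orthogonal projection with $\hat\Gamma\mathcal M=0$. In particular, $B_k$ may be singular unless stated otherwise.

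**Theorem 2** (partial functionals). *If $B_0$ is invertible and $\mathcal I\ge0$, then $\mathcal I_s>0$ for all $s\in[1,N]$.*

*Proof.* Take $(\eta,q)\in\mathcal D_s$ with $\eta\not\equiv0$, and extend it by zero to a pair in $\mathcal D_0$. Let $j$ be the first index with $\eta_{j+1}\ne0$, so that $s\le j\le N$. By (3),

$$
B_kq_k=0\quad(k<j),\qquad d:=B_jq_j=(I-A_j)\eta_{j+1}\ne0 .
$$

We construct an admissible pair $(\xi,w)$. Choose $w_0,\dots,w_{j-1}$ to steer $\xi_0=0$ to $\xi_j=-B_jd$. The control $w_0$ alone suffices, because $\tilde A_{j-1}\cdots\tilde A_0B_0$ is invertible. Put $w_j:=d$ and $w_k:=0$ for $k>j$. Then (3) gives $\xi_k=0$ for $k>j$, so $(\xi,w)\in\mathcal D_0$.

At every index one of $\eta$ and $\xi$ vanishes, and $q_k^TB_kw_k=0$ for $k\ne j$. So the only mixed term in $\mathcal I(\eta-\epsilon\xi,q-\epsilon w)$ comes from $q_j^TB_jw_j=|d|^2$, and

$$
0\le\mathcal I(\eta-\epsilon\xi,\,q-\epsilon w)=\mathcal I_s(\eta,q)-\epsilon|d|^2+\epsilon^2\,\mathcal I(\xi,w).
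$$

Taking $\epsilon>0$ small gives $\mathcal I_s(\eta,q)>0$. $\blacksquare$

The *Jacobi system* is

$$
(I-A_k)\eta_{k+1}=\eta_k+B_kq_k,\qquad q_{k+1}=C_k\eta_{k+1}+(I-A_k^T)q_k,\qquad k\in J.\tag{H}
$$

Since $I-A_k$ is invertible, the value at any one index determines a unique solution. If $(\eta,q)$ solves (H) and $(\xi,w)$ satisfies (3) at $k$, then multiplying the second equation of (H) by $\xi_{k+1}^T$ gives

$$
\Delta(\xi_k^Tq_k)=\xi_{k+1}^TC_k\eta_{k+1}+w_k^TB_kq_k.\tag{5}
$$

**Definition 3** (conjugate interval). For $s\in J$, we say that $(s,s+1]$ is *conjugate to $N+1$* if there are a solution $(\eta,q)$ of (H) and a vector $c$ such that

$$
\eta_{s+1}\ne0,\qquad (I-A_s)\eta_{s+1}=B_sc,\qquad \eta_s^Tc\le0,\tag{6}
$$

$$
\mathcal M\eta_{N+1}=0,\qquad \eta_{N+1}^T(q_{N+1}+\hat\Gamma\eta_{N+1})=0.\tag{7}
$$

**Theorem 3** (Jacobi condition). *If $\mathcal I_s>0$, then $(s,s+1]$ is not conjugate to $N+1$.*

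*Proof.* Suppose that (6) and (7) hold. Let $(\xi_s,w_s):=(0,c)$, and let $(\xi_k,w_k):=(\eta_k,q_k)$ for $k>s$. This pair lies in $\mathcal D_s$, and $\xi_{s+1}\ne0$. Summing (5) over $[s,N]$ gives

$$
2\,\mathcal I_s(\xi,w)=\eta_{N+1}^T(q_{N+1}+\hat\Gamma\eta_{N+1})+c^T(B_sc-B_sq_s)=c^T\eta_s\le0,
$$

a contradiction. $\blacksquare$

**Remark 1.** In Theorem 2, the invertibility of $B_0$ served only to reach $-B_jd$ at time $j$. Suppose instead that (3) can steer $\eta_0=0$ to every vector at some time $\kappa\ge1$, and hence at every later time. Then, by the same proofs, $\mathcal I\ge0$ implies the conclusions of Theorems 2 and 3 for $s\in[\kappa,N]$. This version also applies to problems with $m<n$.

A *conjoined basis* is an $n\times n$ matrix solution $(X,U)$ of (H) for which $X_k^TU_k$ is symmetric and $\binom{X_k}{U_k}$ has rank $n$, for $k\in J^*$. From now on, $(X,U)$ denotes the solution with

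$$
X_{N+1}=I-\mathcal M,\qquad U_{N+1}=-\hat\Gamma-\mathcal M .
$$

Direct multiplication gives

$$
\mathcal MX_{N+1}=0,\qquad X_{N+1}^T(U_{N+1}+\hat\Gamma X_{N+1})=0,\qquad X_{N+1}-\mathcal MU_{N+1}=I.\tag{8}
$$

The last identity and the uniqueness of solutions give the rank condition. The matrix $X_{N+1}^TU_{N+1}=-\hat\Gamma$ is symmetric, and so is $\Delta(X_k^TU_k)$ by (5). Thus $(X,U)$ is a conjoined basis.

**Theorem 4** (conjoined basis). *Suppose that no interval $(s,s+1]$ with $s\in[1,N]$ is conjugate to $N+1$.*

*(i) If $(A,B)$ is strongly normal on $[N,N+1]$, then $X_k$ is invertible for $k\in[1,N]$.*

*(ii) If $B_N$ is invertible, then each nonzero solution of (H) satisfying (7) has $\eta_k\ne0$ for $k\in[1,N]$.*

*Proof.* Let a solution satisfy (7), with $\eta_s=0$ for some $s\in[1,N]$. Then $\eta_{s+1}=0$, since otherwise (6) holds with $c=q_s$. By induction, $\eta_N=\eta_{N+1}=0$, and (H) yields

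$$
B_Nq_N=0,\qquad \Delta q_N=-A_N^Tq_N.
$$

If $B_N$ is invertible, then $q_N=0$ and the solution is zero. This proves (ii).

For (i), suppose $X_s\alpha=0$, and apply the above to $(\eta,q):=(X\alpha,U\alpha)$, which satisfies (7) by (8). Here $q_{N+1}=-\hat\Gamma\eta_{N+1}-\mathcal M\alpha=-\mathcal M\alpha$, so normality gives $q_{N+1}=0$. By (8), $\alpha=\eta_{N+1}-\mathcal Mq_{N+1}=0$. $\blacksquare$

**Remark 2.** The assumption on $B_N$ in (ii) is not stated in [8, Corollary 1], but it is needed. The data $\eta_N=0$ and $0\ne q_N\in\operatorname{Ker}B_N$ define a nonzero solution satisfying (7). For problem (P), the assumption is automatic by Lemma 2.

The Riccati operator of (H) is

$$
\mathcal R[W]_k:=(W_{k+1}-C_k)\tilde A_k(I+B_kW_k)-(I-A_k^T)W_k .
$$

**Theorem 5** (Riccati equation). *Let $X_k$ be invertible for $k\in[1,N]$. Put $W_k:=U_kX_k^{-1}$ for these $k$, and $W_{N+1}:=-\hat\Gamma$. Then $W$ is symmetric. For $k\in[1,N-1]$, the matrix $I+B_kW_k$ is invertible and $\mathcal R[W]_k=0$. Moreover,*

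$$
(I-\mathcal M)\mathcal R[W]_N=0,\qquad (I-\mathcal M)W_{N+1}+\hat\Gamma=0.
$$

*Proof.* The symmetry of $W_k$ follows from that of $X_k^TU_k$. For $k\in[1,N]$, the two equations of (H) give in turn

$$
(I+B_kW_k)X_k=(I-A_k)X_{k+1},\qquad \mathcal R[W]_kX_k=W_{k+1}X_{k+1}-U_{k+1}.
$$

The first identity gives the invertibility. The right side of the second equals $0$ for $k<N$ and $\mathcal M$ for $k=N$. The last assertion holds because $\mathcal M\hat\Gamma=0$. $\blacksquare$

**Remark 3.** Let $\dagger$ denote the Moore–Penrose inverse. In [8] the solution is written as $UX^\dagger+(UX^\dagger\tilde X-\tilde U)(I-X^\dagger X)U^T$, where $(\tilde X,\tilde U)$ solves (H) with

$$
\tilde X_{N+1}=(\hat\Gamma+\mathcal M)(I+\hat\Gamma^2)^{-1},\qquad \tilde U_{N+1}=(I-\mathcal M)(I+\hat\Gamma^2)^{-1}.
$$

This is our $W$. On $[1,N]$ we have $X^\dagger=X^{-1}$. At $N+1$ we have $X^\dagger=I-\mathcal M$, $\tilde X\mathcal M=\mathcal M$, and $\tilde U\mathcal M=0$, so the expression reduces to $-\hat\Gamma$. Its value at $0$ enters none of the conditions.

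For the last result, let $\mathcal K$ be the symmetric block tridiagonal matrix with diagonal blocks $T_0,\dots,T_N$ and superdiagonal blocks $V_1,\dots,V_N$, where

$$
T_k:=C_k+(I-A_k^T)B_k^\dagger(I-A_k)+\begin{cases}B_{k+1}^\dagger,&k<N,\\ \hat\Gamma,&k=N,\end{cases}\qquad V_k:=-B_k^\dagger(I-A_k).
$$

Let $\mathcal G$ be block lower triangular, with $\mathcal G_{ij}:=\tilde A_{i-1}\cdots\tilde A_{j-1}B_{j-1}$ for $1\le j\le i\le N+1$, and let $G_{N+1}$ be its last block row. Let $\mathcal V_{k+1}$ be the space of those $c$ for which the sequence $\eta$ with $\eta_{k+1}=c$ and all other entries zero is admissible on $J^*$ for some $q$.

**Theorem 6** (Legendre condition). *We have $\mathcal I\ge0$ if and only if $\mathcal G^T\mathcal K\mathcal G\ge0$ on $\operatorname{Ker}\mathcal MG_{N+1}$. In that case $T_k\ge0$ on $\mathcal V_{k+1}$ for $k\in[0,N-1]$, and $T_N\ge0$ on $\mathcal V_{N+1}\cap\operatorname{Ker}\mathcal M$.*

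*Proof.* Stack $\eta_1,\dots,\eta_{N+1}$ into a vector $\psi$, and $q_0,\dots,q_N$ into a vector $\omega$. When $\eta_0=0$, equation (3) on $J$ is equivalent to $\psi=\mathcal G\omega$, and the terminal condition reads $\mathcal MG_{N+1}\omega=0$. Substituting (3) into $q_k^TB_kq_k=(B_kq_k)^TB_k^\dagger(B_kq_k)$ gives $2\mathcal I=\psi^T\mathcal K\psi$. This proves the equivalence. For the rest, take $\psi$ with a single nonzero block $\eta_{k+1}=c$, so that $2\mathcal I=c^TT_kc$. $\blacksquare$

**Remark 4.** In [8, Corollary 2] the last subspace is printed as $\mathcal V_{N+1}\cap\operatorname{Ker}\mathcal M\tilde A_NB_N$. That kernel is the constraint on $q_N$, whereas $T_N$ acts on $\eta_{N+1}=\tilde A_NB_Nq_N$. The printed version fails even under (A2)–(A4).

To see this, take $n=m=2$, $a=0$, $K=0$, $\varphi(x)=(1\ \ 0)x$, $f=A_kx+u$, and $g=\frac12(x^TC_kx+|u|^2)$. Let $A_k=C_k=0$ for $k<N$, and

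$$
I-A_N=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad C_N=\begin{pmatrix}-2&0\\0&0\end{pmatrix}.
$$

On feasible pairs the cost is $\frac12\sum|u_k|^2$, so the zero pair is optimal. The multipliers vanish, $B_k=I$, and (A2)–(A4) hold. However, $T_N=\operatorname{diag}(-1,1)$ is negative on the printed subspace, which is the first coordinate axis.

## 6. NECESSARY CONDITIONS FOR PROBLEM (P)

We return to the coefficients of Section 4. The following is [8, Theorem 9], with the correction of Remark 4.

**Theorem 7** (necessary optimality conditions). *Let $(\hat x,\hat u)$ be a weak local minimum for (P) at which (A2)–(A4) hold. Then the multipliers are unique, $\mathcal J_2\ge0$ on $\mathcal D$, and $\mathcal I\ge0$. Furthermore:*

*(i) $\mathcal I_s>0$ for every $s\in[1,N]$.*

*(ii) No interval $(s,s+1]$ with $s\in[1,N]$ is conjugate to $N+1$.*

*(iii) The conjoined basis $(X,U)$ satisfies (8), and $X_k$ is invertible on $[1,N]$.*

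*(iv) Each nonzero solution of (H) satisfying (7) has $\eta_k\ne0$ on $[1,N]$.*

*(v) There is a symmetric $W$ on $[1,N+1]$ such that $\mathcal R[W]_k=0$ and $I+B_kW_k$ is invertible on $[1,N-1]$, while $(I-\mathcal M)\mathcal R[W]_N=0$ and $(I-\mathcal M)W_{N+1}+\hat\Gamma=0$.*

*(vi) $\mathcal G^T\mathcal K\mathcal G\ge0$ on $\operatorname{Ker}\mathcal MG_{N+1}$. Also $T_k\ge0$ on $\mathcal V_{k+1}$ for $k\in[0,N-1]$, and $T_N\ge0$ on $\mathcal V_{N+1}\cap\operatorname{Ker}\mathcal M$.*

*Proof.* By Lemma 2, $(\mathcal A,\mathcal B)$ is $M$-controllable, and $B_0$ and $B_N$ are invertible. Theorem 1 and (4) give the first assertions. Theorem 2 then gives (i), Theorem 3 gives (ii), Theorem 4 gives (iii) and (iv), Theorem 5 gives (v), and Theorem 6 gives (vi). $\blacksquare$
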